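# CONCAVE MINORANTS AND THE EPI-DISTANCE BICONTINUITY OF THE YOUNG–FENCHEL TRANSFORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a real normed linear space $X$, conjugation maps the proper, lower semicontinuous, convex functions on $X$ bijectively onto the proper, weak\*-lower semicontinuous, convex functions on $X^*$. Beer proved that it is a homeomorphism when both sides carry the epi-distance topology of Attouch and Wets. We give a short proof that treats the map and its inverse together and needs neither completeness nor reflexivity. An upper bound for the distance from a point to $\operatorname{epi} f^*$ says exactly that a certain concave Lipschitz function lies below $f$. Such a minorant, slightly lowered, also lies below every convex function near $f$.

*Key words and phrases.* Convex function, Young–Fenchel transform, epi-distance topology, Attouch–Wets convergence, concave minorant.

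## 1. INTRODUCTION

Let $X$ be a real normed linear space. Write $\Gamma(X)$ for the set of proper convex functions on $X$ that are lower semicontinuous in norm, and $\Gamma^*(X^*)$ for the set of proper convex functions on $X^*$ that are weak\*-lower semicontinuous. The *Young–Fenchel transform* sends $f\in\Gamma(X)$ to

$$f^*(y)=\sup_{x\in X}\,\big(\langle x,y\rangle-f(x)\big)\qquad(y\in X^*),$$

and is a bijection onto $\Gamma^*(X^*)$.

Continuity theorems for this transform go back to Wijsman [10] in finite dimensions and to Mosco [7] in reflexive spaces. Beer [3, Theorem 3.5] showed that, for every normed space, it is a homeomorphism for the epi-distance topology studied by Attouch and Wets [1]. His proof first describes the topology by truncated Hausdorff distances. It then constructs an affine minorant by separation, excludes vertical hyperplanes, and estimates the slope of the minorant by contradiction. The transform and its inverse require different separation lemmas.

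Penot [8] later gave a geometric proof in the spirit of the theorem of Walkup and Wets [9] that polarity is an isometry for closed convex cones. Azé and Rahmouni [2] obtained local Lipschitz estimates for suitable families of semimetrics. For textbook accounts, see [4, Chapter 7] and [5, Chapter 9].

The aim of this note is a simpler proof of Beer's theorem. The idea is to use concave minorants in place of affine ones. Affine minorants of $f$ describe the points of $\operatorname{epi} f^*$. The concave minorants

$$x\mapsto\langle x,y\rangle-\beta-r(1+\|x\|)$$

describe the *distance* from $(y,\beta)$ to $\operatorname{epi} f^*$, which is what the topology measures. It is therefore enough to transfer one inequality from $f$ to a nearby function. No hyperplane has to be constructed and no slope has to be estimated. We also avoid the steps that a reduction to cones entails: homogenizing the epigraphs, proving the isometry, and comparing the topologies in both directions. The topology enters only through its definition, and one argument serves for both the transform and its inverse.

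## 2. PRELIMINARIES

Throughout, $(E,F)$ is either $(X,X^*)$ or $(X^*,X)$, and $\langle x,y\rangle$ is the pairing of $x\in E$ with $y\in F$. The symbol $\Gamma(E)$ means $\Gamma(X)$ in the first case and $\Gamma^*(X^*)$ in the second, and $\Gamma(F)$ means the other class. The conjugate of a function on either space is taken on the other, by the formula above.

We use three classical facts.

(a) *The Fenchel–Moreau theorem* [11, Theorem 2.3.3]. If $f\in\Gamma(E)$, then $f^*\in\Gamma(F)$ and $f^{**}=f$. This is the bijectivity recalled in the introduction.

(b) For each $x\in E$, we have $\|x\|=\sup\{\langle x,y\rangle: y\in F,\ \|y\|\le1\}$.

(c) *The Banach–Alaoglu theorem.* The closed unit ball of $X^*$ is weak\*-compact.

As in [3], the spaces $E\times\mathbf R$ and $F\times\mathbf R$ carry the box norm $\|(x,\alpha)\|=\max\{\|x\|,|\alpha|\}$. The origin of each space is denoted by $0$. For $f\in\Gamma(E)$ and $p\in E\times\mathbf R$, put

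$$\operatorname{epi} f=\{(x,\alpha)\in E\times\mathbf R:\alpha\ge f(x)\},\qquad d_f(p)=\inf_{p'\in\operatorname{epi} f}\|p-p'\|.$$

The *epi-distance topology* $\tau$ is the topology of uniform convergence of the functions $d_f$ on bounded sets. Thus the sets

$$\Omega(f;\rho,\varepsilon)=\Big\{g\in\Gamma(E):\sup_{\|p\|\le\rho}|d_f(p)-d_g(p)|<\varepsilon\Big\}\qquad(\rho,\varepsilon>0)$$

form a local base at $f$. Finally, we write

$$w(x)=1+\|x\|\qquad(x\in E).$$

## 3. RESULTS

The theorem follows from two lemmas. The first expresses $d_{f^*}$ in terms of $f$. It is a form of the standard duality formula for the distance to a convex set (compare [6, §5.13]), and we claim no novelty for it.

**Lemma 3.1.** *Let $f\in\Gamma(E)$, $(y,\beta)\in F\times\mathbf R$ and $r\ge0$. Then*

$$d_{f^*}(y,\beta)\le r\quad\Longleftrightarrow\quad\langle\cdot,y\rangle-\beta-rw\le f\ \text{ on }E.$$

*Proof.* Let $B$ be the closed unit ball of $F\times\mathbf R$. The set $N=\{d_{f^*}\le r\}$ is the norm closure of the nonempty convex set $\operatorname{epi} f^*+rB$. When $F=X^*$, this is the sum of a weak\*-closed set and a weak\*-compact set, so it is weak\*-closed and equals $N$. In both cases $N$ is closed and stable under upward translation, so it is the epigraph of a function $h:F\to[-\infty,\infty]$. By (a) and (b),

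$$h^*(x)=\sup_{(z,\gamma)\in\operatorname{epi} f^*+rB}\big(\langle x,z\rangle-\gamma\big)=f^{**}(x)+r\|x\|+r=f(x)+rw(x).$$

This is finite for some $x$, so $h$ never takes the value $-\infty$. Hence $h\in\Gamma(F)$, and (a) gives $h=(f+rw)^*$. Each side of the asserted equivalence now says that $h(y)\le\beta$. □

The second lemma transfers a concave minorant from one function to a nearby one. It uses no duality.

**Lemma 3.2.** *Given $L\ge1$ and $0<\varepsilon\le1$, put*

$$R=5L^2/\varepsilon,\qquad\sigma=L(R+2),\qquad\delta=\varepsilon/(L+1).$$

*Suppose that $f\in\Gamma(E)$, $g\in\Omega(f;\sigma,\delta)$ and $d_g(0)<L$. Let $k:E\to\mathbf R$ be concave and $L$-Lipschitz, with $|k(0)|\le L$. If $k\le f$, then $k-\varepsilon w\le g$.*

*Proof.* We show that the convex function $v=g-k+\varepsilon w$ is positive on $E$.

The function $(x,\alpha)\mapsto k(x)-\alpha$ is $(L+1)$-Lipschitz and is nonpositive on $\operatorname{epi} f$, so it is at most $(L+1)d_f$. At the point $p=(x,k(x)-\varepsilon)$ this gives $d_f(p)\ge\delta$. If $\|x\|\le R$, then $\|p\|\le\sigma$, so $d_g(p)>0$ and hence $g(x)>k(x)-\varepsilon$. In other words,

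$$v(x)>\varepsilon\|x\|\qquad\text{whenever }\|x\|\le R.\tag{1}$$

Since $d_g(0)<L$, there is a point $x_0$ with $\|x_0\|<L<R$ and $g(x_0)<L$. It satisfies

$$v(x_0)\le L+(L+L^2)+(1+L)\le5L^2=\varepsilon R.$$

The convex set $\{v\le\varepsilon R\}$ thus contains a point inside the sphere $\|x\|=R$, and by (1) it misses that sphere. It therefore has no point outside the sphere. So $v(x)>\varepsilon R$ for $\|x\|>R$, and together with (1) this gives $v>0$ everywhere. □

**Theorem 3.3** (Beer). *For every real normed linear space $X$, the map $f\mapsto f^*$ is a homeomorphism of $(\Gamma(X),\tau)$ onto $(\Gamma^*(X^*),\tau)$.*

*Proof.* By (a), the two choices of $(E,F)$ give the transform and its inverse. It therefore suffices to show that conjugation from $\Gamma(E)$ to $\Gamma(F)$ is continuous.

Fix $f\in\Gamma(E)$, $\rho>0$ and $0<\varepsilon\le1$. Take $\sigma$ and $\delta$ from Lemma 3.2 with

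$$L=1+2\rho+d_f(0)+d_{f^*}(0),$$

and let $g\in\Omega(f;\sigma,\delta)$. Since $\delta<1$, both $d_f(0)$ and $d_g(0)$ are less than $L$. Hence Lemma 3.2 applies to $f$ and $g$ in either order.

Given $q=(y,\beta)\in F\times\mathbf R$ with $\|q\|\le\rho$, set

$$r=\min\{d_{f^*}(q),d_{g^*}(q)\},\qquad k=\langle\cdot,y\rangle-\beta-rw.$$

The function $k$ is concave. Its Lipschitz constant and $|k(0)|$ are both at most $\rho+r\le2\rho+d_{f^*}(0)\le L$.

By Lemma 3.1, $k$ lies below one of $f$ and $g$. By Lemma 3.2, $k-\varepsilon w$ lies below both. By Lemma 3.1 again, with $r+\varepsilon$ in place of $r$, both $d_{f^*}(q)$ and $d_{g^*}(q)$ belong to $[r,r+\varepsilon]$. Therefore

$$\sup_{\|q\|\le\rho}|d_{f^*}(q)-d_{g^*}(q)|\le\varepsilon\qquad\text{for all }g\in\Omega(f;\sigma,\delta),$$

which proves continuity at $f$. □

Two ideas in Lemma 3.2 come from Beer's proof. Inequality (1) is the analogue for concave functions of [3, Lemma 3.2], which treats affine ones. The use of one bounded point of $\operatorname{epi} g$, together with a ball of radius of order $1/\varepsilon$, appears in the proof of [3, Theorem 3.5]. Confining a convex sublevel set by a sphere is a standard device. The simplification lies in combining these ideas with Lemma 3.1, which turns the conclusion $k-\varepsilon w\le g$ directly into the required bound on distance functions. Our step-by-step comparison is with [3]; the comparison with the later literature concerns methods only.
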